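# Horizon-Free Compression of Value Predictions for Learning-Augmented Metrical Task Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Li, and He (2026) showed that predicting the canonical dual values of a metrical task system at a fixed landmark set $L$ gives excess cost at most $2(T-1)r(L)+2\sum_t\delta_t$. They matched the first term on lines with sparse landmarks and left adaptive queries open. We use adaptive queries to remove the factor $T-1$. On any $n$-state graph metric of maximum degree $k$, reading $2k\log_k n+2$ further values per round gives excess at most $2r(L)$ when the values are exact, and the earlier bound persists under arbitrary errors. Adaptivity is necessary: on every metric, fixed landmarks force excess linear in $T$ unless they include at least half of the states. For every finite metric, we determine the adaptive budget needed for horizon-independent excess up to a factor of two and one additional query. On lines with budget $m\ge5\lceil\log_2n\rceil$ and error $\delta$, the optimal long-run excess per round is $\Theta(\delta+\min\{\delta n/m,\sqrt{\delta n/m}\})$.

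## 1 Introduction

In a metrical task system (MTS), an online algorithm moves among the states of a metric space and pays for both its movement and the tasks it serves (Borodin et al., 1992). The best move depends on tasks that have not yet arrived. Learning-augmented algorithms supply this missing information through predictions.

Coester et al. (2026) proposed predicting the optimal remaining cost from each state, called its canonical dual value. This takes $n$ numbers per round. Li, Li, and He (2026) retain only the values at a fixed set $L$ of landmarks and prove

$$\mathrm{ALG}-\mathrm{OPT}\le 2(T-1)r(L)+2\sum_{t=1}^{T-1}\delta_t, \tag{1}$$

where $r(L)$ is the covering radius and $\delta_t$ is the prediction error. They also prove that the first term has the optimal order for sparse fixed landmarks on a line. That lower bound covers neither other metrics nor adaptive queries, which they list as an open direction.

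Bound (1) charges for compression in every round, even when the predictions are perfect. We therefore ask:

*How many predicted values must a policy read per round to keep its excess independent of the horizon?*

**Our contributions.**

- **Horizon-free compression.** On a graph metric of maximum degree $k$, adding $2k\log_k n+2$ adaptive queries per round reduces the exact-value bound from $2(T-1)r(L)$ to $2r(L)$. The policy tolerates small errors and always satisfies (1), with errors measured on the values it reads (Theorem 1).
- **Fixed landmarks on every metric.** With exact relative values, the minimax excess is $\Theta(Tr(L))$ for every metric and every $L$. With exact absolute values at a best prescribed set of $m$ landmarks, its long-run rate lies between $r_{2m}/6$ and $2r_{m+1}$, where $r_j$ is the optimal $j$-covering radius. This upper bound improves (1) without adaptivity (Theorems 2 and 3).
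- **The optimal query budget.** For a search number $Q(M)$ of the metric, $Q(M)+1$ queries per round give bounded excess, while fewer than $Q(M)/2$ force linear excess (Theorem 4).
- **Budget and error on lines.** With exact values, the excess per round decays exponentially in $m$, compared with $n/m$ for fixed landmarks. Above a logarithmic budget, we determine its dependence on prediction error up to constants (Theorem 5).

## 2 Problem Setup

**Metrical task systems.** The metric $(M,d)$ has $n\ge2$ states and diameter $D$. A policy knows its initial state $s_0$ and the horizon $T\ge2$. In round $t$ it sees $c_t:M\to\mathbb R_{\ge0}$, selects $s_t$, and pays $d(s_{t-1},s_t)+c_t(s_t)$. Its *excess* is its total cost $\mathrm{ALG}$ minus the offline optimum $\mathrm{OPT}$. Lower bounds concern worst-case expected excess on oblivious inputs.

**Canonical dual values.** Set $w_T\equiv0$ and $w_{t-1}(x)=\min_y\{d(x,y)+c_t(y)+w_t(y)\}$. Each $w_t$ is $1$-Lipschitz, and $w_0(s_0)=\mathrm{OPT}$. The Bellman gaps

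$$\Delta_t=d(s_{t-1},s_t)+c_t(s_t)+w_t(s_t)-w_{t-1}(s_{t-1})$$

are nonnegative and sum to $\mathrm{ALG}-\mathrm{OPT}$.

**Landmarks and predictions.** For nonempty $L\subseteq M$, let $r(L)=\max_x d(x,L)$, and let $r_m=\min_{1\le|L|\le m}r(L)$. A predictor specifies $v_t:M\to\mathbb R$ for $1\le t<T$. In round $t$ the policy reads $v_t$ on a set $A_t$ of at most $m$ states. The error is

$$\delta_t=\tfrac12\big\|(v_t-w_t)|_{A_t}\big\|_{\rm sp},\qquad \|f\|_{\rm sp}=\max f-\min f.$$

Following Li, Li, and He, a *greedy step on $A\subseteq A_t$* selects

$$s_t\in\arg\min_x\{d(s_{t-1},x)+c_t(x)+E_Av_t(x)\},\qquad E_Av(x)=\min_{\ell\in A}\{v(\ell)+d(x,\ell)\}.$$

In round $T$, all our policies minimize the immediate cost, so $\Delta_T=0$.

**Prediction access model.** Under *fixed* access, $A_t=L$ is chosen before the episode. Under *adaptive* access, the states of $A_t$ are chosen one at a time using everything observed so far. Only $v_t$ may be queried in round $t$. The *Raw* interface returns the queried values. The *Relative* interface returns only their differences within the round.

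**Metric structure.** Distinct states $x,y$ are *adjacent* if no third state $u$ satisfies $d(x,u)+d(u,y)=d(x,y)$. Let $k\ge2$ bound the number of neighbors of every state. For the shortest-path metric of a graph with positive edge weights, adjacent states share an edge, so any degree bound $k\ge2$ for the graph suffices.

Define the *detour*

$$e_z(x,y)=d(z,x)+d(x,y)-d(z,y)\in[0,2D].$$

Let $\gamma$ be the smallest positive detour over all triples. For integer distances, $\gamma\ge1$. Write $x\preceq_z y$ if $e_z(x,y)=0$. By the triangle inequality, this is a partial order with least element $z$. A *down-set* is a set that contains every element below any of its members.

A *search tree for $z$* is a decision tree that asks questions "$x\in I$?" and returns a maximal element of $I$, for every nonempty down-set $I$ of $\preceq_z$. The *search number* $Q(M)$ is the smallest $q$ such that every $z$ has a search tree of depth at most $q$.

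## 3 Compressing Value Predictions Adaptively

A greedy step uses $w_t$ only to choose $s_t$. The same function also locates an optimal choice of $s_{t+1}$, and a few queries suffice to extract it.

**Locating the next move.** Fix $t<T$ and $z=s_t$. Define the *slack* of a state and the gap of a possible successor by

$$\sigma(x)=d(z,x)+w_t(x)-w_t(z),\qquad g(y)=d(z,y)+c_{t+1}(y)+w_{t+1}(y)-w_t(z).$$

Both are nonnegative. Expanding $w_t(x)$ by the Bellman recursion gives

$$\sigma(x)=\min_y\{e_z(x,y)+g(y)\},\qquad\text{and in particular}\quad\sigma\le g. \tag{2}$$

**Lemma 1 (Slack sublevel sets).** *For $\eta\ge0$, the set $I_\eta=\{x:\sigma(x)\le\eta\}$ is a down-set containing $z$. If $\eta<\gamma$, every maximal element $x$ of $I_\eta$ satisfies $g(x)\le\eta$.*

*Proof.* We have $\sigma(z)=0$. If $x\preceq_z y$, then $\sigma(y)-\sigma(x)=d(x,y)+w_t(y)-w_t(x)\ge0$. Now let $x$ be maximal in $I_\eta$, and let $y$ attain (2). Then $e_z(x,y)\le\eta<\gamma$, so $x\preceq_z y$. Also $\sigma(y)\le g(y)\le\eta$, so maximality gives $y=x$. ∎

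**Lemma 2 (Bisection).** *Every $z$ has a search tree with $n$ leaves and depth at most $2k\log_k n$.*

This order of depth is known for finding a single target in a partial order (Lu et al., 2022). Our down-sets may have many maximal elements, and we also need the leaf count, so Appendix A.2 gives a proof.

**Searching with errors.** The policy sees only $\hat\sigma(x)=d(z,x)+v_t(x)-v_t(z)$. Comparing these numbers with one threshold may give answers that match no true sublevel set. We therefore let the threshold depend on the position in the tree.

**Lemma 3 (Moving thresholds).** *Consider a decision tree with membership questions and $K$ leaves, and let $\delta\ge0$. Its questions can be answered from $\hat\sigma$ so that the following holds. If $|\hat\sigma-\sigma|\le2\delta$ at the queried states, then all answers are correct for a single set $I_\eta$ with $0\le\eta\le4(K-1)\delta$.*

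*Proof.* Number the leaves $0,\dots,K-1$, placing the no-subtree of each node before its yes-subtree. At a node that asks about $x$ and whose yes-subtree begins with leaf $j$, answer yes exactly when $\hat\sigma(x)\le4j\delta-2\delta$.

Suppose the run ends at leaf $i$. At a node answered yes, $j\le i$ and $\sigma(x)\le4j\delta\le4i\delta$. At a node answered no, $j-1\ge i$ and $\sigma(x)>4(j-1)\delta\ge4i\delta$. Take $\eta=4i\delta$. ∎

**The policy.** Fix $L$ and a tolerance $\delta$, and set $L_1=L$. In each round $t<T$:

1. Choose $s_t$ by a greedy step on $L_t$.
2. Read $v_t(s_t)$, and run the tree of Lemma 2 for $z=s_t$ with the answers of Lemma 3.
3. Set $L_{t+1}=L\cup\{x_{t+1}\}$, where $x_{t+1}$ is the state returned.

**Theorem 1 (Horizon-free compression).** *Let $L\ne\varnothing$ and $0\le\delta\le\gamma/(4n)$. The policy uses the Relative interface, reads at most $|L|+2k\log_k n+2$ values per round, and satisfies, for every episode and predictor,*

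$$\mathrm{ALG}-\mathrm{OPT}\le2r(L)+\sum_{t=1}^{T-2}b_t+2\sum_{t=1}^{T-1}\delta_t,\qquad
b_t=\begin{cases}\min\{2r(L),\,4n\delta\},&\delta_t\le\delta,\\ 2r(L),&\delta_t>\delta.\end{cases}$$

*In particular, (1) always holds. With exact values and $\delta=0$,*

$$\mathrm{ALG}-\mathrm{OPT}\le2r(L).$$

**Proof sketch.** The fixed landmarks limit each gap to $2r(L)+2\delta_t$. After an accurate round, Lemmas 1 and 3 show that the added landmark is itself a successor of gap at most $4n\delta$. The next greedy step does at least as well, up to its own prediction error. Appendix A contains the full proof.

**Interpretation.** With exact values, the covering radius is paid only in the first round. On every bounded-degree graph, whatever its edge weights, $O(\log n)$ values per round make all later moves optimal. The policy runs in polynomial time.

## 4 Lower Bounds and Prediction Interfaces

We first show that fixed landmarks cannot achieve this kind of compression on any metric. From here on, $T\ge3$ and $N=\lfloor T/3\rfloor$.

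**Theorem 2 (Fixed landmarks on every metric).** *Let $L$ be a prescribed set of at most $m$ landmarks with exact values. Every randomized policy, even if shown the whole landmark table in advance, has excess at least*

- *(a) $N\,r(L)/2$ under the Relative interface;*
- *(b) $N\,r_{2m}/2$ under the Raw interface.*

*If the policy draws $L$ at random, its excess is at least $Nr_{2m}/8$ under the Relative interface. Under the Raw interface it remains linear in $T$ whenever $2m<n$.*

**Proof idea.** We shorten the four-round gadget of Li, Li, and He to three rounds and extend it to arbitrary metrics. The difficulty in (b) is that, by (2), landmark values can reveal a favorable state one round early. The max-plus Radon theorem supplies two separated sets of favorable states that leave identical traces on $L$. Appendices B and C give the proof.

By (a), the exact-value case of (1) is optimal within a factor of $12$ as $T\to\infty$, for every $M$ and $L$ under the Relative interface. Appendix C.3 shows that its coefficient $2$ is sharp on stars. For random $L$ and Raw values our constant depends on $n$, so in that case the line bound of Li, Li, and He is not subsumed.

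**Absolute versus relative values.** The radius $r(L)$ cannot replace $r_{2m}$ in (b), because absolute values are worth an extra landmark.

**Theorem 3 (One free landmark).** *For every nonempty $L$ and every $q\in M$, a deterministic policy that reads exact Raw values only on $L$ has excess at most $2r(L)+2(T-2)\,r(L\cup\{q\})$.*

Thus $m$ fixed landmarks attain the long-run rate $2r_{m+1}$ in place of $2r_m$. The ratio is unbounded on metrics made of $m+1$ small, distant clusters. The case $L\cup\{q\}=M$ is due to Li, Li, and He, whose budget argument we extend in Appendix C.4.

**Adaptive access.** The search problem of Section 3 determines the necessary budget on every metric.

**Theorem 4 (Optimal query budget).** *With exact values, $Q(M)+1$ adaptive Relative queries per round give excess at most $D$ deterministically. If $2m<Q(M)$, every randomized policy with $m$ adaptive Raw queries per round has excess at least $2^{-n-1}\gamma N$.*

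**Proof idea.** Each gadget hides a down-set whose maximal elements are the optimal moves. A policy that never errs can be converted into a search tree of depth $2m$ (Appendix D).

Appendix D also shows that $Q(M)$ is at least $\log_2n$ and at least the largest number of neighbors of a state. Hence the optimal budget is $\Theta(\log n)$ on every bounded-degree graph. On complete trees it is $\Theta(k\log_k n)$, matching Theorem 1. Both ends of Theorem 4 are asymptotically attained: the optimal budget is $(\frac12+o(1))Q(M)$ on uniform metrics and, by Theorem 5(a), $(1+o(1))Q(M)$ on lines.

## 5 Budget and Error on Finite Lines

Let $M=\{0,\dots,n-1\}$ with $d(x,y)=|x-y|$, and put $\rho=n/m$. Let $\mathcal E(m,\delta)$ be the minimax excess of randomized policies with $m$ adaptive queries per round, when it is known that $\frac12\|v_t-w_t\|_{\rm sp}\le\delta$ for all $t$.

**Theorem 5 (Tradeoff on lines).** *The following bounds hold under either interface, and deterministic policies attain the upper bounds.*

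*(a) For every $m\ge1$,*

$$\frac N2\left\lfloor\frac{n}{(m+2)2^{m+2}}\right\rfloor\le\mathcal E(m,0)\le D+\frac{4Tn}{2^m}.$$

*(b) There are absolute constants $c,C>0$ such that, for $5\lceil\log_2n\rceil\le m\le n$ and $0\le\delta\le D$,*

$$c\,T\psi\le\mathcal E(m,\delta)\le C(\rho+T\psi),\qquad \psi=\delta+\min\{\delta\rho,\sqrt{\delta\rho}\}.$$

**Proof idea.** Searching among $K$ blocks costs $O(K\delta)$ by Lemma 3. Placing the next landmarks inside the selected blocks leaves radius $O(\rho/K)$, and we balance these terms. The lower bound in (b) hides one good state in each block, with gaps that increase by $\delta$ from block to block. Appendix E gives the details.

**Interpretation.** Sparse fixed landmarks lose $\Omega(\rho)$ per round even when $\delta=0$ (Li, Li, and He, 2026). At the same budget, adaptivity improves the order of the excess whenever $\delta=o(\rho)$. Part (b) also shows that, for logarithmic budgets, the term $4n\delta$ in Theorem 1 is optimal up to a factor $O(\log n)$.

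## 6 Related Work

**Dual predictions.** Coester et al. (2026) introduced the greedy rule for full tables and interpreted $w_t$ as a time-reversed work function. The case $\eta=0$ of Lemma 1 is a form of the classical support property of work functions (see Chrobak and Larmore, 1998). The closest work is that of Li, Li, and He (2026). We use their envelope, their one-step gap estimate, their enter–decide–reveal pattern, and their budget invariant.

**Compressed predictions.** Sadek and Eliáš (2024) reduce the number of calls to an action predictor. In the advice model of Emek et al. (2011), $\lceil\log_2n\rceil$ bits per round can simply name the optimal move. Our predictor cannot choose such an encoding, since it only estimates canonical values at the requested states.

**Searching in partial orders.** Lu et al. (2022) give the optimal worst-case query bound for a single target. Courtiel et al. (2023) analyze balanced splitting in `git bisect`. Lemma 2 uses the same splitting principle. Noisy binary search is commonly studied with independent errors that repetition can reduce (see Gretta and Price, 2023). The errors in Lemma 3 are adversarial and persistent.

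## 7 Conclusion

On bounded-degree graphs, logarithmically many adaptive value queries per round give horizon-independent excess, whereas fixed access needs linearly many landmarks. On every metric, a search problem in the geodesic order determines the necessary budget. Two questions remain open: the optimal dependence on large errors beyond lines, and the exact Raw rate for a prescribed landmark set.

## A Upper-Bound Proofs

### A.1 One greedy step

The next estimate is the local bound of Li, Li, and He, stated for an arbitrary comparison state.

**Lemma 4.** *Let $g(y)$ be the Bellman gap of moving from $s_{t-1}$ to $y$ in round $t$. A greedy step on $A$ satisfies $\Delta_t\le g(y)+2d(y,A)+2\delta_t$ for every $y\in M$.*

*Proof.* Shifting $v_t$ by a constant does not change the step, so assume $0\le v_t-w_t\le2\delta_t$ on $A$. Since $w_t$ is $1$-Lipschitz, the function $\varepsilon=E_Av_t-w_t$ satisfies $0\le\varepsilon(x)\le2d(x,A)+2\delta_t$. The step minimizes $g+\varepsilon$, so $g(s_t)\le g(s_t)+\varepsilon(s_t)\le g(y)+\varepsilon(y)$. ∎

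A greedy step on a single state does not depend on that state's value, so it needs no query. Also, minimizing the immediate cost always has gap at most $\|w_t\|_{\rm sp}\le D$.

### A.2 Proof of Lemma 2

Write ${\uparrow}x=\{y:x\preceq_z y\}$. Each node of the tree carries a pair $(u,S)$, where $S$ is a down-set of ${\uparrow}u$ containing $u$. The root carries $(z,M)$. A question about $x\in S\setminus\{u\}$ leads to $(x,S\cap{\uparrow}x)$ on yes and to $(u,S\setminus{\uparrow}x)$ on no. Both pairs have the required form.

For a down-set $I$, the answer no implies $I\cap{\uparrow}x=\varnothing$. Correct answers therefore preserve

$$u\in I\qquad\text{and}\qquad I\cap{\uparrow}u\subseteq S. \tag{3}$$

When $S=\{u\}$ we return $u$, which is maximal in $I$ by (3). Each question partitions $S$ into two nonempty sets, so a node carrying $S$ has exactly $|S|$ leaves below it.

We choose the questions in phases. Suppose a phase starts at $(u,S)$ with $s=|S|\ge2$. Let $x$ be maximal among the elements of $S$ with $|S\cap{\uparrow}x|>s/2$. Such elements exist because $u$ is one.

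1. If $x\ne u$, ask about $x$. The answer no ends the phase.
2. The current node now has the form $(x,S')$. Among the minimal elements $y$ of $S'\setminus\{x\}$, ask about one that maximizes $|S'\cap{\uparrow}y|$. Repeat with the updated $S'$ until an answer is yes or $S'=\{x\}$.

Each such $y$ is adjacent to $x$. Indeed, a third state metrically between $x$ and $y$ would lie strictly between them in $\preceq_z$. It would then belong to $S'$, contradicting minimality. So step 2 asks $i\le k$ questions, where $i=0$ if it is not reached.

We claim that the phase ends with a set of size at most $s/\max\{2,i\}$. There are three cases.

- If it ends in step 1, fewer than $s/2$ states remain.
- If all answers in step 2 are no, one state remains and $s\ge\max\{2,i\}$.
- Suppose the $i$-th answer is yes. The $i$ tested sets $S'\cap{\uparrow}y$ are disjoint. Their sizes are nonincreasing, because removing ${\uparrow}y$ creates no new minimal element. The last therefore has size at most $s/i$. It also has size at most $s/2$, by maximality of $x$.

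The phase asks at most $i+1\le2k\log_k\max\{2,i\}$ questions. For $i\le2$ this inequality follows from $k/\ln k\ge e$ and $2e\ln2>3$. For $3\le i\le k$ it follows from $i/\ln i\le k/\ln k$. The product of $\max\{2,i\}$ over all phases is at most $n$, so the depth is at most $2k\log_kn$. ∎

### A.3 Proof of Theorem 1

A round reads $L$, at most one added landmark, the state $s_t$, and at most $2k\log_kn$ states in the search. Only differences of these values are used. The questions and leaf numbers can be computed along the search path from the sets $S$ and their sizes.

Apply Lemma 4 with $y$ an optimal successor. Since $L\subseteq L_t$, we get $\Delta_t\le2r(L)+2\delta_t$ for all $t<T$.

Now let $t\le T-2$ and $\delta_t\le\delta$. Then $|\hat\sigma-\sigma|\le2\delta$ at every state read in round $t$. By Lemmas 2 and 3, $x_{t+1}$ is maximal in some $I_\eta$ with $\eta\le4(n-1)\delta<\gamma$. Lemma 1 gives $g(x_{t+1})\le4n\delta$. Lemma 4 with $y=x_{t+1}\in L_{t+1}$ then gives $\Delta_{t+1}\le4n\delta+2\delta_{t+1}$.

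Thus $\Delta_{t+1}\le b_t+2\delta_{t+1}$ for all $1\le t\le T-2$. Adding $\Delta_1\le2r(L)+2\delta_1$ and $\Delta_T=0$ proves the theorem. ∎

## B A Three-Round Gadget

All lower bounds in Theorems 2, 4, and 5 reduce to the following game. Fix a state $z$, a penalty $p:M\to\mathbb R_{\ge0}$, and a finitely supported distribution of nonnegative $1$-Lipschitz functions $f$. Put

$$G_f=p+f,\qquad \mu_f=\min G_f,\qquad \sigma_f(\ell)=\min_x\{e_z(\ell,x)+G_f(x)\}.$$

Note that $\sigma_f(z)=\mu_f$. After $f$ is drawn, a player reads values of $\sigma_f$, then reads values of $f$, and finally names a state $x$. The loss is $G_f(x)-\mu_f$. In each reading stage, the player has the access that a policy has in one round: the set $L$, or $m$ adaptive queries.

**Lemma 5.** *Suppose every deterministic player has expected loss at least $\lambda$. There is a finitely supported distribution of episodes, depending only on $z$, $p$, the law of $f$, and $T$, on which every deterministic Relative policy has expected excess at least $N\lambda$. If $\mu_f$ is constant, the same holds for Raw policies. Under fixed access, the policy may see the whole landmark table in advance.*

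*Proof.* Draw $f_1,\dots,f_N$ independently, and let $H=2D+\max_{f,x}G_f(x)$. Gadget $j$ consists of the nonnegative tasks

$$c_{3j-2}(x)=H\,\mathbf 1\{x\ne z\},\qquad c_{3j-1}(x)=p(x)+D-d(z,x),\qquad c_{3j}(x)=f_j(x)+D-d(z,x),$$

except that $c_{3N}=f_N+D$. Any remaining tasks are zero, so $w_{3N}=0$. With $C_j=\sum_{i>j}(2D+\mu_{f_i})$, backward induction gives

$$\begin{aligned}
w_{3j-1}(x)&=f_j(x)+D+C_j,\\
w_{3j-2}(x)&=\sigma_{f_j}(x)-d(z,x)+2D+C_j,\\
w_{3j-3}(x)&=d(x,z)+C_{j-1}.
\end{aligned}\tag{4}$$

The first line holds because $c_{3j}+w_{3j}=f_j+D+C_j$ is $1$-Lipschitz. The second follows from the definition of $\sigma_{f_j}$. For the third, the Bellman objective of any state other than $z$ in round $3j-2$ exceeds that of $z$ by at least $H-2D\ge0$, and $w_{3j-2}(z)=C_{j-1}$.

If $s_{3j-2}=z$, then (4) gives $\Delta_{3j-1}=G_{f_j}(s_{3j-1})-\mu_{f_j}$. Otherwise $\Delta_{3j-2}\ge H-2D\ge\max G_{f_j}$. In both cases,

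$$\Delta_{3j-2}+\Delta_{3j-1}\ge G_{f_j}(s_{3j-1})-\mu_{f_j}. \tag{5}$$

Condition on all $f_i$ with $i\ne j$. The tasks through round $3j-1$ are then fixed. The rows $w_t$ other than $w_{3j-2}$ and $w_{3j-1}$ depend on $f_j$ only through the additive constant $\mu_{f_j}$. This constant is invisible under the Relative interface and is assumed fixed under the Raw interface. The policy therefore chooses $s_{3j-1}$ as a player of the game, and the right side of (5) has expectation at least $\lambda$. Sum over $j$. ∎

For a randomized policy, we condition on its random bits, apply the lemma, and average to fix one oblivious episode.

The proof also permits prediction errors. The predictor may report (4) with $\sigma_f$ and $f$ replaced by functions $\tilde\sigma_f$ and $\tilde f$ that are within $\delta$ of them pointwise. The player then reads these replacements.

**The fallback list.** Suppose $p=0$, $\min f=0$, and $f\le h$. Fix the outcome of the first reading stage of an adaptive player. Let $\Lambda$ contain the states it would read in the second stage if every answer were $h$, together with the state it would then name. We extend the player arbitrarily to impossible answers. Then

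$$|\Lambda|\le m+1,\qquad\text{and the loss is }h\text{ whenever }f\equiv h\text{ on }\Lambda. \tag{6}$$

## C Fixed Landmarks and Prediction Interfaces

### C.1 Theorem 2 for Relative values

Fix $z$ and $h>0$. Draw $f$ uniformly from the two functions $f_\pm(x)=h\pm(h-d(z,x))_+$. Set $p(x)=h$ if $0<d(z,x)<h$, and $p(x)=0$ otherwise. Then $G_{f_-}(z)=0$ and $G_{f_+}(z)=2h$. At every other state $G_{f_\pm}\ge h$, with equality when $d(z,x)\ge h$.

Suppose $d(z,L)\ge h$. For $\ell\in L$ we have $f_\pm(\ell)=h$. We also have $\sigma_{f_\pm}(\ell)=h$, because $e_z(\ell,z)\ge2h$. The player thus learns nothing about the sign. Here $\mu_{f_-}=0$ and $\mu_{f_+}=h$. Naming $z$ loses $h$ under $f_+$, and naming any other state loses at least $h$ under $f_-$. The expected loss is at least $h/2$.

For prescribed $L\ne M$, choose $z$ with $d(z,L)=r(L)$ and set $h=r(L)$. Lemma 5 proves (a).

For random $L$, assume $r_{2m}>0$. Repeatedly adding a farthest state gives $2m+1$ states at pairwise distance at least $r_{2m}$. The open balls of radius $h=r_{2m}/2$ around them are disjoint, and $L$ meets at most $m$ of these balls. Some center $z$ therefore has $\Pr[d(z,L)\ge h]\ge1/2$. Excess is always nonnegative, so its expectation is at least $Nh/4=Nr_{2m}/8$. ∎

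### C.2 Theorem 2 for Raw values

Assume $h=r_{2m}>0$ and fix $z\in L$. Starting from $L$ and repeatedly adding a farthest state gives states $x_0,\dots,x_m$ at distance at least $h$ from $L$ and from each other.

We claim that there are disjoint nonempty sets $A,B\subseteq\{x_0,\dots,x_m\}$ and finite numbers $\lambda_x\ge0$ with

$$\min_{x\in A}\{\lambda_x+e_z(\ell,x)\}=\min_{x\in B}\{\lambda_x+e_z(\ell,x)\}=:u(\ell)\qquad(\ell\in L). \tag{7}$$

This is the max-plus Radon theorem (see Gaubert and Meunier, 2010), and we recall its limiting proof. For $\beta>0$, the $m+1$ positive vectors $(\exp(-\beta e_z(\ell,x_i)))_{\ell\in L}$ are linearly dependent. Normalize the coefficients $\alpha_i$ so that $\max_i|\alpha_i|=1$. Pass to a sequence $\beta\to\infty$ along which their signs and a maximizing index are constant, and each $-\beta^{-1}\ln|\alpha_i|$ has a limit $\lambda_{x_i}\in[0,\infty]$.

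Let $A$ and $B$ collect the states with positive and negative coefficients. Equate the two corresponding sums, apply $-\beta^{-1}\ln$, and take the limit. This gives (7), with finite $u$ because some $\lambda_x$ is zero. Finally, discard the states with $\lambda_x=\infty$.

Set $p(x)=\lambda_x$ on $A\cup B$, and $p=\max_{x\in A\cup B}\lambda_x+2D+h$ elsewhere. Draw $f$ uniformly from

$$f_A=\min\{h,d(\cdot,A)\}\qquad\text{and}\qquad f_B=\min\{h,d(\cdot,B)\}.$$

Both functions equal $h$ on $L$. Moreover $f_A$ is $0$ on $A$ and $h$ on $B$, and $f_B$ is the reverse. By (7), $\sigma_f=u$ on $L$ in both cases. In particular $\mu_f=u(z)$ is constant, and the player learns nothing.

Since $e_z(z,x)=0$, we have $\lambda_x\ge u(z)$ on $A\cup B$. Naming a state of $A$ therefore loses at least $h$ under $f_B$, and symmetrically for $B$. Every other state loses at least $h$ in both cases. The expected loss is at least $h/2$, and Lemma 5 proves (b).

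If $L$ is random, apply this construction to a set drawn with probability at least $2^{-n}$. The excess is at least $2^{-n-1}Nr_{2m}$, and $r_{2m}>0$ when $2m<n$. ∎

### C.3 Sharpness of the coefficient in (1)

Take a star with edges of length $r$, center $s_0$, and $L=\{s_0\}$. Label the leaves by $\{1,\dots,b\}^{T-1}$ and draw a uniform leaf $x^*$. Let $c_t$ be zero on the leaves that agree with $x^*$ in the first $t-1$ coordinates, and $2Tr$ at all other states. Then $\mathrm{OPT}=r$ and $w_t(s_0)=r$ for all $t<T$, so the Raw table reveals nothing.

For $t<T$, let $F_t$ be the event that $s_t$ is not a leaf agreeing with $x^*$ in coordinate $t$. Then $\Pr[F_t]\ge1-1/b$. If the policy pays no service cost, it moves distance $r$ in round 1 and distance $2r$ after each $F_t$. Otherwise it pays at least $2Tr$. In both cases $\mathrm{ALG}\ge r+2r\sum_{t<T}\mathbf 1_{F_t}$. The expected excess is at least $2(1-1/b)(T-1)r(L)$, and $b$ can be arbitrarily large.

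### C.4 Proof of Theorem 3

Put $a=r(L\cup\{q\})$, and let $P_t$ be the cost paid in round $t$. The policy maintains a budget $U_t\ge w_t(s_t)$.

In round 1 it takes a greedy step on $L$ and sets $U_1=E_Lw_1(s_1)$. Since $w_1\le E_Lw_1\le w_1+2r(L)$, the invariant holds and $P_1+U_1\le\mathrm{OPT}+2r(L)$.

In a round $2\le t<T$, it moves to a state $x$ satisfying

$$d(s_{t-1},x)+c_t(x)+E_Lw_t(x)\le U_{t-1}+2a, \tag{8}$$

if one exists. Otherwise it takes a greedy step on $\{q\}$, which needs no query. In either case it sets $U_t=U_{t-1}+2a-P_t$.

In the first case, (8) and $E_Lw_t\ge w_t$ preserve the invariant. In the second, let $y$ be an optimal successor. The left side of (8) at $y$ is at most $U_{t-1}+2d(y,L)$. As (8) fails, $d(y,L)>a$, and hence $d(y,q)\le a$. Lemma 4 gives

$$P_t+w_t(s_t)\le w_{t-1}(s_{t-1})+2a\le U_{t-1}+2a,$$

so the invariant again holds.

Finally, $P_T=w_{T-1}(s_{T-1})\le U_{T-1}$. Summing gives $\mathrm{ALG}\le P_1+U_1+2(T-2)a$. ∎

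## D The Optimal Query Budget

### D.1 Proof of Theorem 4

**Upper bound.** Minimize the immediate cost in round 1, so that $\Delta_1\le D$. In each round $t<T$, read the value at $s_t$ and run a search tree of depth at most $Q(M)$ on $I_0$. Move to its output in round $t+1$. Lemma 1 gives $\Delta_{t+1}=0$.

**Lower bound.** Choose $z$ whose search trees all have depth at least $Q(M)$. Put $h=\gamma/2$. Since $e_x(y,x)=2d(x,y)$, every positive distance is at least $h$. Draw a uniform nonempty down-set $I$ of $\preceq_z$. Set $p=0$, and let $f$ be zero on the maximal elements of $I$ and $h$ elsewhere. Then $f$ is $1$-Lipschitz and $\mu_f=0$.

Every $\ell\in I$ lies below a maximal element of $I$, so $\sigma_f(\ell)=0$. If $\ell\notin I$, then $e_z(\ell,x)\ge\gamma$ for every $x\in I$, so $\sigma_f(\ell)=h$. The first reading stage therefore consists of at most $m$ membership questions.

Suppose a deterministic player has zero loss for every $I$. Fix a possible outcome of the first stage, with fallback list $\Lambda$. Let $Y$ consist of $z$ and the states answered yes. Let $W$ be the set of states $y$ such that no state answered no is $\preceq_z y$. Then $W$ is a down-set containing $Y$, and the down-sets consistent with the answers are exactly those with $Y\subseteq I\subseteq W$. By (6), $\Lambda$ contains a maximal element of each of them.

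We claim that $W\cap{\uparrow}u\subseteq\Lambda$ for some $u\in Y$. Otherwise, choose $y_u\in(W\cap{\uparrow}u)\setminus\Lambda$ for each $u\in Y$. The down-set generated by the $y_u$ is consistent with the answers. Its maximal elements are among the $y_u$, so none belongs to $\Lambda$, a contradiction.

For such a $u$, the set $W\cap{\uparrow}u$ contains $u$ and at most $m$ other states. Asking about these determines $I\cap{\uparrow}u$, whose maximal elements are maximal in $I$. We have built a search tree of depth at most $2m<Q(M)$, which is impossible.

Every deterministic player therefore loses $h$ on at least one of the at most $2^n$ down-sets. Lemma 5 with $\lambda=2^{-n}h$ completes the proof. ∎

### D.2 Values of the search number

**General lower bounds.** Each state is the unique maximal element of the down-set it generates. A search tree thus has at least $n$ leaves, and $Q(M)\ge\log_2n$. For each neighbor $y$ of $z$, the set $\{z,y\}$ is a down-set. On input $\{z\}$, a search tree must therefore ask about every neighbor of $z$.

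**Complete trees.** Consider the complete $b$-ary tree of height $j\ge1$, with $b\ge2$, $k=b+1$, and root $z$. An adversary hides a root-to-leaf path and maintains a current vertex, initially $z$. It answers yes on that vertex and its ancestors, and no elsewhere. A question inside the subtree of a child eliminates that child. When one child remains, it becomes the current vertex. At least two leaves remain possible until $(b-1)j$ children have been eliminated. Hence $Q(M)\ge(b-1)j=\Omega(k\log_kn)$.

**Uniform metrics.** Here $Q(M)=n-1$, but $\lceil n/2\rceil+2$ queries give excess at most $D$. Split $M$ into halves and read them in alternate rounds, also reading $s_{t-1}$ and $s_t$ in round $t$. If the half read in round $t$ contains a state $y\ne s_t$ with zero slack, then $y$ is maximal and is an optimal successor by Lemma 1. Otherwise every optimal successor lies in the other half or equals $s_t$. A greedy step on those states then has zero gap.

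## E Proof of Theorem 5

### E.1 Upper bounds

On the line, the nonempty down-sets of $\preceq_z$ are the intervals containing $z$. For an integer $1\le K\le n$, split $M$ into at most $K$ consecutive blocks, each of size at most $\lceil n/K\rceil\le2n/K$.

**Exact values.** Take $K=\min\{n,2^{m-1}\}$. Use the nodes $(u,S)$ of Appendix A.2, with $S$ a union of consecutive blocks and $u$ its state nearest to $z$. Choose the edge that splits these blocks most evenly, and ask about its endpoint farther from $z$. This splits $S$ at that edge.

After at most $\lceil\log_2K\rceil\le m-1$ questions, $S$ is one block. By (3) and Lemma 1, it contains an optimal successor. The remaining query is used to read $z$. In the next round, take a greedy step on the middle state of the block. By Lemma 4, its gap is zero if $K=n$, and at most $2n/K=4n2^{-m}$ otherwise. The first round has gap at most $D$. This proves the upper bound in (a). Singleton blocks also show that $Q(M)=\lceil\log_2n\rceil$.

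**Inexact values.** Put $q=\lfloor m/5\rfloor$, so $q\ge\lceil\log_2n\rceil$ and $q\ge m/10$. An interval of $s$ states can be covered by at most $q$ landmarks with radius at most $s/q$, and with radius zero if $s\le q$. In round 1, use such a cover of $M$. This gives $\Delta_1\le20\rho+2\delta$.

After choosing $z=s_t$, run two binary searches. The first asks about left endpoints of blocks to the right of $z$ and finds the block containing the right endpoint of a down-set. The second is its mirror image. Each tree has at most $K$ leaves and depth at most $q$. Answer both by Lemma 3.

For the next greedy step, cover each of the two returned blocks with at most $q$ landmarks. Every state in these blocks is then within $R\le20\rho/K$ of a landmark. A round reads at most $4q+1\le m$ values.

Let $\eta=4(K-1)\delta$, and let $y^*$ be an optimal successor of $z$. By symmetry, assume $y^*\ge z$. The first search returns the block containing $b=\max I_{\eta'}$ for some $\eta'\le\eta$, and $z\le y^*\le b$.

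Let $y$ attain (2) at $b$. Then $\sigma(y)\le g(y)\le\eta'$, so $y\le b$. Moreover

$$2\,(b-\max\{y,z\})=e_z(b,y)\le\eta.$$

If $y\ge z$, then $y$ is within $\eta/2$ of $b$. Otherwise $y^*$ is. So some state of gap at most $\eta$ lies within $\eta/2+R$ of a landmark, and Lemma 4 gives

$$\Delta_{t+1}\le2\eta+2R+2\delta\le8K\delta+2R.$$

If $\delta\rho\le1$, take $K=\lceil n/q\rceil\le20\rho$. The blocks then have at most $q$ states, so $R=0$ and $\Delta_{t+1}\le160\delta\rho$. If $\delta\rho>1$, take $K=\lceil\sqrt{\rho/\delta}\rceil\le n$. Then $\Delta_{t+1}\le8\delta+48\sqrt{\delta\rho}$. Both bounds are $O(\psi)$.

### E.2 Lower bounds

We use Lemma 5 with $z=0$ and $p=0$, so $e_z(\ell,x)=2(\ell-x)_+$. Since $\min_x\{2(\ell-x)_++|x-y|\}=(\ell-y)_+$, we have

$$f(x)=\min\Big\{h,\min_i(\alpha_i+|x-x_i|)\Big\}\ \Longrightarrow\ \sigma_f(\ell)=\min\Big\{h,\min_i\big(\alpha_i+(\ell-x_i)_+\big)\Big\}. \tag{9}$$

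In each construction below $\mu_f=0$, so the bound applies to both interfaces.

**Exact values.** Let $B=(m+2)2^{m+1}$ and $h=\lfloor n/(2B)\rfloor$, and assume $h\ge1$. Draw $x^*$ uniformly from the candidates $0,2h,\dots,2h(B-1)$, and set $f(x)=\min\{h,|x-x^*|\}$.

The first-stage runs in which every answer is $0$ or $h$ form a binary tree with fewer than $2^m$ internal nodes and at most $2^m$ leaves. By (9), at each internal node at most one candidate gives an answer strictly between $0$ and $h$. At each leaf, at most $m+1$ candidates make $f<h$ somewhere on the fallback list. By (6), all but at most $(m+2)2^m=B/2$ candidates cause loss $h$. This proves the lower bound in (a).

**The term $\delta$.** Assume $\delta>0$. Draw $x^*$ uniformly from $\{0,n-1\}$, and set $f(x)=\min\{\delta/2,|x-x^*|\}$. The predictor reports $\tilde\sigma_f=\tilde f=0$. Every state is at distance at least $D/2\ge\delta/2$ from one of the two endpoints. The expected loss is therefore at least $\delta/4$.

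**The remaining term.** Let $\theta=n/(8(m+1))\ge\rho/16$ and $K=\lfloor\min\{\theta,\sqrt{\theta/\delta}\}\rfloor$. If $K=0$, then $\min\{\delta\rho,\sqrt{\delta\rho}\}<16\delta$, and the preceding bound suffices. Otherwise put $h=K\delta$ and $a=\lceil h\rceil$. Then

$$h\ge\tfrac1{32}\min\{\delta\rho,\sqrt{\delta\rho}\}\qquad\text{and}\qquad Ka\le K+K^2\delta\le2\theta.$$

Starting at $0$, the line therefore contains $K$ consecutive blocks of $4(m+1)a$ states each. Number them $0,\dots,K-1$. In block $i$, draw $x_i$ uniformly from its $2(m+1)$ multiples of $2a$. Set

$$f(x)=\min\Big\{h,\min_i(i\delta+|x-x_i|)\Big\}.$$

Let $\ell$ lie in block $i$. In (9), the terms from earlier blocks are at least $2a\ge h$, and all other terms are at least $i\delta$. The next block contributes exactly $(i+1)\delta$, and for $i=K-1$ the cap $h$ has this value. Thus

$$i\delta\le\sigma_f(\ell)\le(i+1)\delta.$$

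Beyond the last block, $\sigma_f=h$. The predictor reports $\tilde f=f$, and reports $\tilde\sigma_f=i\delta$ on block $i$ and $\tilde\sigma_f=h$ beyond the last block. Its error is at most $\delta$.

The first stage now reveals nothing, so the fallback list $\Lambda$ is fixed. Each state of $\Lambda$ is at distance less than $a$ from at most one multiple of $2a$, and that multiple is drawn with probability at most $1/(2(m+1))$. With probability at least $1/2$, we therefore have $f\equiv h$ on $\Lambda$. By (6), the expected loss is at least $h/2$.

Taking the better of the last two constructions and using $N\ge T/5$ proves the lower bound in (b). ∎
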